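\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{What Is the Exact R\'enyi Privacy of DP-SGD with Fixed-Size Batches?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For differentially private stochastic gradient descent (DP-SGD) with fixed-size batches under replace adjacency, the best known R\'enyi DP bound, due to Bok (2026), is a maximum over Gaussian mixtures whose means form an isosceles triangle. Can DP-SGD actually leak that much? In general it cannot, because clipped gradients lie in a ball into which no nondegenerate triangle of that family fits. We solve the extremal problem over this ball and obtain the exact R\'enyi DP of the sequence of iterates, for every order, sampling rate, noise multiplier and dimension. It equals that of the Poisson subsampled Gaussian mechanism under add/remove adjacency at half the noise multiplier. For small sampling rates, this lowers Bok's bound by a factor that approaches $2$ as the noise decreases. Our comparison also holds for the integrated privacy profile, which gives $(\eps,\delta)$ guarantees strictly better than those of Bok's accountant for all hyperparameters. Finally, we identify the exact Gaussian limit of the worst-case privacy profile.
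\end{abstract}

\tableofcontents

\section{Introduction}
DP-SGD \cite{abadi} trains a model with differential privacy (DP) \cite{dmns} by repeatedly drawing a random batch, clipping each gradient in it, and adding Gaussian noise to the sum. The noise is calibrated by a \emph{privacy accountant}, so any slack in the accountant turns into unnecessary noise.

We consider batches of a fixed size, and datasets that are adjacent if they differ by the replacement of one record. Two kinds of accountants compete in this setting. \emph{Lossless accountants} \cite{drs,zdw} compose a pair of distributions that dominates one iteration in every hockey-stick divergence. \emph{R\'enyi accountants} \cite{mironov,wbk,birrell} add up one-step R\'enyi divergences. Bok \cite{bok} recently sharpened the one-step R\'enyi bound and showed that the resulting accountant often beats the lossless ones. This shows that lossless accountants overstate the privacy loss here. It leaves open how large the privacy loss really is.

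\subsection{Our contributions}
We determine the R\'enyi DP of DP-SGD exactly (Theorem~\ref{thm:renyi}). With sampling rate $p$ and noise multiplier $\sigma$, the worst-case divergence of order $\alpha>1$ over $T$ iterations is
\[
T\cdot D_\alpha\big((1-p)\calN(0,1)+p\,\calN(2/\sigma,1)\,\big\|\,\calN(0,1)\big).
\]
This quantity was known as a lower bound \cite{wbk}, and we prove the matching upper bound with no condition on the parameters. It is never larger than the bound of \cite[Theorem 1]{bok}, the ratio of the two tends to $(1+e^{-2/\sigma^2})/2$ as $p\to0$, and it requires no numerical maximization.

The improvement comes from a constraint that is dropped in \cite{birrell,bok}. One iteration is governed by three clipped gradients. Those analyses bound their pairwise distances, whereas we use that all three lie in one ball (Section~\ref{sec:pairs}). Our main technical result (Theorem~\ref{thm:main}) says that among all triangles in this ball, a degenerate one is the worst for a large class of $f$-divergences, and that this comparison survives adaptive composition.

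The class contains much more than the R\'enyi divergences. We use it to bound $\delta$ by an integral of a privacy profile that existing software already computes (Section~\ref{subsec:profile}). This bound is strictly better than that of \cite[Corollary 1]{bok} for all hyperparameters. After numerical comparisons (Section~\ref{sec:numerics}), we show that when $p\to0$ and $Tp^2\to\nu$, the worst-case privacy profile converges to that of Gaussian DP with parameter $\sqrt{\nu(e^{4/\sigma^2}-1)}$ (Section~\ref{sec:asymp}). This parameter is strictly smaller than the one given by lossless accountants.

Our upper bounds hold whether the last iterate or all iterates are released. Our claims of exactness refer to the release of all iterates, which is what composition-based accountants analyze.

\subsection{Related work}
\paragraph*{R\'enyi accountants for fixed-size batches.}
Wang, Balle and Kasiviswanathan \cite{wbk} gave upper and lower bounds for general mechanisms under sampling without replacement. Birrell, Ebrahimi, Behnia and Pacheco \cite{birrell} reduced DP-SGD to Gaussian mixtures with pairwise distance constraints and bounded the result by a Taylor expansion. Schuchardt et al.\ \cite{schuchardt} developed a general coupling framework that also leads to pairwise constraints. Bok \cite{bok} reduced the problem of \cite{birrell} to a one-dimensional maximization. That paper is the closest to ours, and we borrow from it the idea of differentiating the divergence in the covariance by Gaussian integration by parts.

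\paragraph*{Other adjacency notions and lossless accountants.}
The expression in our theorem is familiar from add/remove adjacency, both for Poisson subsampling \cite{mtz} and for fixed-size batches \cite{zdw,birrell}. There, one of the two distributions can be taken to be a single Gaussian from the start. Under replacement both are mixtures. Lebeda, Regehr, Kamath and Steinke \cite{lebeda} showed that worst-case datasets can change under composition, and singled out this setting as lacking tight accounting.

\paragraph*{Comparison inequalities and limit theorems.}
Replacing exponential moments by a larger cone of test functions is a known way to sharpen martingale tail bounds; see Bentkus \cite{bentkus} and Pinelis \cite{pinelis}. Section~\ref{subsec:profile} applies their idea to likelihood ratios. Central limit theorems for products of a fixed pair appear in \cite{drs,bdls}, and Tran, Koskela, R\"ais\"a and Honkela \cite{tran} proved one for fully adaptive composition. Our limit theorem uses Lindeberg's classical replacement argument. Its new ingredient is the sharp one-step variance bound.

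\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $G_x=\calN(x,I_d)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Subscripts on $O(\cdot)$ list the parameters on which the constant may depend. A dot denotes a derivative along a path.

\section{Preliminaries}

\subsection{Privacy accounting via divergences}
Two datasets of size $n$ are \emph{adjacent} if they agree outside one index $i^*$. All pairs of distributions in this paper are mutually absolutely continuous.

\begin{definition}[Divergences]
For $f:(0,\infty)\to\reals$, let $I_f(P\|Q)=\E_Q[f(L)]$, where $L=\diff P/\diff Q$. The R\'enyi divergence of order $\alpha>1$ and the hockey-stick divergence of order $\gamma>0$ are
\[
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\E_Q[L^\alpha],\qquad H_\gamma(P\|Q)=\E_Q[(L-\gamma)_+].
\]
\end{definition}

For convex $f$, the functional $I_f$ is jointly convex in $(P,Q)$ and does not increase under post-processing. A mechanism $\calA$ is \emph{$(\eps,\delta)$-DP} if $H_{e^\eps}(\calA(S)\|\calA(S'))\le\delta$ for all adjacent $S,S'$.

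\begin{fact}[Conversion; \cite{balle}]\label{fact:conversion}
If $D_\alpha(\calA(S)\|\calA(S'))\le\rho$ for all adjacent $S,S'$, then for $\eps\ge0$ the mechanism $\calA$ is $(\eps,\delta)$-DP with $\delta=\frac1\alpha(1-\frac1\alpha)^{\alpha-1}e^{(\alpha-1)(\rho-\eps)}$.
\end{fact}

\subsection{Differentially private stochastic gradient descent}
\begin{definition}[DP-SGD with fixed-size batches]\label{def:sgd}
Fix a loss $\ell$, a starting point $\theta_0\in\reals^d$, step sizes $\eta_j>0$, a batch size $1\le b<n$, a clipping norm $R>0$ and a noise multiplier $\sigma>0$. On input $S=(z_1,\dots,z_n)$, set
\[
\theta_{j+1}=\theta_j-\frac{\eta_j}{b}\Big(\sum_{i\in\calB_j}\mathrm{clip}_R(\nabla\ell(\theta_j,z_i))+\sigma R\,\xi_j\Big),\qquad j=0,\dots,T-1.
\]
Here $\mathrm{clip}_R$ is the projection onto the centered ball of radius $R$, each $\calB_j$ is a uniform $b$-subset of $[n]$, each $\xi_j$ has law $\calN(0,I_d)$, and all are independent. The output is $\calA_T(S)=(\theta_1,\dots,\theta_T)$.
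\end{definition}

Throughout, we put
\[
p=\frac bn,\qquad q=1-p,\qquad \Delta=\frac2\sigma,\qquad N=\calN(0,1),\qquad M=qN+p\,\calN(\Delta,1).
\]

\section{Candidate dominating pairs for DP-SGD}\label{sec:pairs}
Which distributions can one iteration produce? Three gradients matter: the two versions $x,x'$ of the gradient at $i^*$, and the gradient $y$ of the record that takes its place when $i^*$ is not sampled. In units of the noise, each has norm at most $1/\sigma=\Delta/2$. We call a pair \emph{feasible} if it has the form
\begin{equation}\label{eq:feasible}
P=qG_y+pG_x,\qquad Q=qG_y+pG_{x'},\qquad \|x\|,\|x'\|,\|y\|\le\Delta/2.
\end{equation}
The next lemma is the standard coupling argument \cite{wbk,birrell}, with the norm constraints retained.

\begin{lemma}\label{lem:coupling}
Let $K,K'$ be the laws of $\theta_{j+1}$ given $\theta_j$ under two adjacent datasets. For convex $f$, we have $I_f(K\|K')\le\sup I_f(P\|Q)$, where the supremum is over feasible pairs.
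\end{lemma}
\begin{proof}
Draw $J$ uniformly from $[n]\setminus\{i^*\}$, and then a uniform $(b-1)$-subset $\calB'$ of $[n]\setminus\{i^*,J\}$. Complete $\calB'$ with $i^*$ with probability $p$, and with $J$ otherwise. The result is a uniform $b$-subset of $[n]$. Given $(J,\calB')$, the two laws of $\theta_{j+1}$ are the images of a feasible pair under a common affine bijection. Joint convexity finishes the proof.
\end{proof}

In \cite{birrell,bok}, the norm constraints in \eqref{eq:feasible} are replaced by their consequence that all three pairwise distances are at most $\Delta$. That relaxed problem has the following solution.

\begin{fact}[{\cite[Theorem 1]{bok}}]\label{fact:bok}
Let $d\ge2$, and let $\rho_\iso(\alpha)$ be the supremum of $D_\alpha(qG_y+pG_x\|qG_y+pG_{x'})$ over all $x,x',y$ with pairwise distances at most $\Delta$. It is attained at a triangle with $\|x-y\|=\|x-x'\|=\Delta$.
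\end{fact}

In a centered ball of diameter $\Delta$, these two equalities force $y=-x=x'$. So the only feasible triangle of this form is the degenerate one, for which $(P,Q)$ is equivalent to $(M,N)$. Yet for small $p$, the maximizer in Fact~\ref{fact:bok} is equilateral \cite[proof of Proposition 5]{bok}. The degenerate triangle, on the other hand, can occur at every iteration, as in \cite[Section 3.2]{wbk}.

\begin{lemma}\label{lem:lower}
There are a loss and adjacent datasets such that $I_f(\calA_T(S)\|\calA_T(S'))=I_f(M^{\otimes T}\|N^{\otimes T})$ for all convex $f$ and all $T$.
\end{lemma}
\begin{proof}
Take $\ell(\theta,z)=\langle\theta,z\rangle$. Let $S'$ consist of $n$ copies of $-Re_1$, and obtain $S$ by replacing one copy with $Re_1$. After a fixed affine change of variables, the increments $\theta_{j+1}-\theta_j$ are independent, with law $qG_0+pG_{\Delta e_1}$ under $S$ and $G_0$ under $S'$.
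\end{proof}

\section{Exact R\'enyi accountant for DP-SGD}

\subsection{Characterization of R\'enyi DP}
Ruling out the maximizers of Fact~\ref{fact:bok} does not settle the problem, since a two-parameter family of inscribed triangles remains. We show that none of them is worse than the degenerate one.

\begin{theorem}\label{thm:renyi}
For all $\alpha>1$, $p=b/n\in(0,1)$, $\sigma>0$, $d\ge1$ and $T\ge1$,
\[
\max D_\alpha\big(\calA_T(S)\,\|\,\calA_T(S')\big)=T\rho_*(\alpha),\qquad\text{where }\rho_*(\alpha)=D_\alpha(M\|N)
\]
and the maximum is over losses and adjacent datasets. For integer $\alpha$,
\begin{equation}\label{eq:closed}
\rho_*(\alpha)=\frac1{\alpha-1}\log\sum_{j=0}^\alpha\binom\alpha j q^{\alpha-j}p^je^{2j(j-1)/\sigma^2}.
\end{equation}
\end{theorem}

We deduce this from a more general comparison. Call $f\in C^2(0,\infty)$ \emph{regular} if $|f''(L)|\le c(L^c+L^{-c})$ for some $c>0$, and put
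\[
\omega_f(L)=Lf''(L).
\]
A regular $f$ is \emph{admissible} if $\omega_f$ is nonnegative and nondecreasing. Examples are $L^\alpha$ for $\alpha>1$, the function $(L-1)^2$, and $f_\KL(L)=L\log L$, for which $\omega_f\equiv1$.

\begin{theorem}\label{thm:main}
Let $f$ be admissible.
\begin{enumerate}
\item[(a)] Every feasible pair satisfies $I_f(P\|Q)\le I_f(M\|N)$.
\item[(b)] For every loss, all adjacent $S,S'$ and all $T$, we have $I_f(\calA_T(S)\|\calA_T(S'))\le I_f(M^{\otimes T}\|N^{\otimes T})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We deform the triangle $x,x',y$ without decreasing $I_f$. After simple reductions, it has no obtuse angle and $\|x-y\|\ge\|x'-y\|$. We slide $y$ along the circumcircle until it is antipodal to $x$, and then slide $x'$ until it meets $y$. The second move is handled by an independence that the right angle at $x'$ provides. For the first move, monotonicity of $\omega_f$ reduces everything to $f_\KL$, where we need an inequality for Gaussian averages of the logistic function (Lemma~\ref{lem:key}). Part (b) follows by backward induction, because rescaling the argument of $f$ and averaging both preserve admissibility. The full proof is in Appendix~\ref{app:main}.
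\end{proof}

Theorem~\ref{thm:renyi} is Theorem~\ref{thm:main}(b) for $f(L)=L^\alpha$, combined with Lemma~\ref{lem:lower}. Formula \eqref{eq:closed} is the binomial expansion of $\E(q+pe^{\Delta Z-\Delta^2/2})^\alpha$ with $Z\sim N$. Since $(M,N)$ is the pair used for Poisson subsampling at noise multiplier $\sigma/2$, the routines of \cite{mtz} evaluate $\rho_*$ at noninteger orders too. Fact~\ref{fact:conversion} now gives our R\'enyi accountant.

\begin{corollary}\label{cor:renyi}
For all $\alpha>1$ and $\eps\ge0$, DP-SGD is $(\eps,\delta_\alpha(\eps))$-DP with
\[
\delta_\alpha(\eps)=\frac1\alpha\Big(1-\frac1\alpha\Big)^{\alpha-1}e^{(\alpha-1)(T\rho_*(\alpha)-\eps)}.
\]
\end{corollary}

The guarantee of \cite[Corollary 1]{bok} is the same expression with $\rho_\iso\ge\rho_*$ in place of $\rho_*$.

\subsection{Consequences for the privacy profile}\label{subsec:profile}
For $\eps\in\reals$, define
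\[
\delta^*_T(\eps)=\sup H_{e^\eps}\big(\calA_T(S)\|\calA_T(S')\big),\qquad \delta^\circ_T(\eps)=H_{e^\eps}\big(M^{\otimes T}\|N^{\otimes T}\big),
\]
with the supremum over losses and adjacent datasets. Thus $\delta^*_T$ is the best possible guarantee, and $\delta^\circ_T$ is the curve that numerical accountants compute for Poisson subsampling in the remove direction, at noise multiplier $\sigma/2$. Hockey-stick functions are not admissible, but their integrals are limits of admissible functions.

\begin{corollary}[Integrated domination]\label{cor:integrated}
For every loss, all adjacent $S,S'$ and all $\eps\in\reals$,
\[
\int_\eps^\infty H_{e^s}\big(\calA_T(S)\|\calA_T(S')\big)\,\diff s\le\int_\eps^\infty\delta^\circ_T(s)\,\diff s .
\]
\end{corollary}
\begin{proof}
Let $\omega_j(\gamma)=\min\{1,j(\gamma-e^\eps)_+\}$ and $f_j(L)=\int_0^\infty(L-\gamma)_+\,\omega_j(\gamma)\,\diff\gamma/\gamma$. Then $\omega_{f_j}=\omega_j$, so $f_j$ is admissible, and $I_{f_j}=\int_0^\infty H_\gamma\,\omega_j(\gamma)\,\diff\gamma/\gamma$. Apply Theorem~\ref{thm:main}(b) and let $j\to\infty$ by monotone convergence.
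\end{proof}

Bok \cite[Section 7]{bok} asked whether hockey-stick domination has a relaxation that remains valid under composition. Corollary~\ref{cor:integrated} provides one for DP-SGD, and the following result shows that little is lost by using it.

\begin{proposition}\label{prop:profile}
For $\eps\ge0$, let
\[
\bar\delta_T(\eps)=\inf_{h>0}\frac1h\int_{\eps-\tau(h)}^\infty\delta^\circ_T(s)\,\diff s,\qquad\text{where }\tau(h)=\log\frac{e^h-1}{h}.
\]
\begin{enumerate}
\item[(a)] (Validity) $\delta^\circ_T(\eps)\le\delta^*_T(\eps)\le\bar\delta_T(\eps)$.
\item[(b)] (Strict improvement) $\bar\delta_T(\eps)<\delta_\alpha(\eps)$ for every $\alpha>1$.
\item[(c)] (Near-optimality) If $K,\beta>0$ satisfy $\delta^\circ_T(s)\le Ke^{-\beta(s-\eps)}$ for all $s\ge\eps-2/\beta$, then
\[
\bar\delta_T(\eps)\le K\min\Big\{e,\ \frac e2\,e^{1/(6\beta)}\Big\}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:profile}. Whenever $\log\delta^\circ_T$ lies below its tangent at $\eps$, we may take $K=\delta^\circ_T(\eps)$ in (c). In that case $\bar\delta_T(\eps)$ is within a factor $e$ of the best possible $\delta$, and the factor approaches $e/2$ for steep tangents. One might hope that simply $\delta^*_T=\delta^\circ_T$, but this is false.

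\begin{proposition}\label{prop:counter}
For all $p$, $\sigma$ and $\eps\ge0$, we have $\delta^*_2(\eps)>\delta^\circ_2(\eps)$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. A related failure for the Laplace mechanism appears in \cite[Section 7]{lebeda}.

\section{Numerical comparisons}\label{sec:numerics}
Table~\ref{tab:eps} evaluates Corollary~\ref{cor:renyi} at a selection of the settings in \cite[Appendix B.1]{bok}. Our entries use only \eqref{eq:closed} at the listed order, so they do not include the further gain from Proposition~\ref{prop:profile}. In the first row, the lossless accountant beats the accountant of \cite{bok} but not ours. The second row shows that Corollary~\ref{cor:renyi} can still lose to the lossless accountant. Both guarantees are valid, so one can always report the smaller.

\begin{table}[ht]
\centering
\caption{Accounted $\eps$ at $\delta=10^{-6}$. Our values of $\eps$ are rounded up. The last two columns are quoted from \cite{bok}.}
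\label{tab:eps}
\begin{tabular}{cccccccc}
\toprule
$\sigma$ & $p$ & $T$ & $\alpha$ & $T\rho_*(\alpha)$ & Corollary~\ref{cor:renyi} & Bok & Lossless\\
\midrule
1 & 0.0025 & 16000 & 2 & 5.359 & 17.79 & 19.11 & 17.87\\
1 & 0.01 & 1000 & 2 & 5.346 & 17.78 & 17.79 & 16.96\\
2 & 0.0025 & 64000 & 7 & 2.492 & 4.32 & 4.77 & 5.31\\
2 & 0.01 & 16000 & 4 & 5.810 & 9.67 & 10.48 & 11.83\\
2 & 0.01 & 32000 & 3 & 8.468 & 14.43 & 15.83 & 18.16\\
2 & 0.04 & 2000 & 3 & 9.098 & 15.06 & 15.22 & 17.37\\
4 & 0.01 & 64000 & 5 & 4.587 & 7.42 & 7.63 & 8.31\\
\bottomrule
\end{tabular}
\end{table}

\section{Asymptotic comparisons}\label{sec:asymp}

\subsection{Comparison with lossless accountants}
In the central limit regime, the gap between $\delta^*_T$ and $\delta^\circ_T$ disappears, and we obtain the exact limiting profile.

\begin{theorem}\label{thm:limit}
For $p\le1/2$ and $\eps\ge0$,
\begin{equation}\label{eq:rate}
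0\le\delta^*_T(\eps)-\delta^\circ_T(\eps)\le O_\sigma\big(e^\eps pT^{1/3}\big).
\end{equation}
Consequently, if $\sigma$ is fixed, $p\to0$ and $Tp^2\to\nu\in(0,\infty)$, then
\[
\delta^*_T(\eps)\to\Phi\Big(-\frac\eps{\mu_*}+\frac{\mu_*}2\Big)-e^\eps\,\Phi\Big(-\frac\eps{\mu_*}-\frac{\mu_*}2\Big),\qquad \mu_*=\sqrt{\nu(e^{4/\sigma^2}-1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Lossless accountants converge to the same formula with $\mu_*$ replaced by $\mu$, where $\mu^2=2\nu(e^{4/\sigma^2}\Phi(3/\sigma)+3\Phi(-1/\sigma)-2)$ \cite{drs}. The R\'enyi bound of \cite{bok} converges to that of a Gaussian mechanism with squared parameter $\lambda=2\nu(e^{4/\sigma^2}-e^{2/\sigma^2})$, and $\lambda<\mu^2$ by \cite[Corollary 2]{bok}. The true value is below both, since
\[
\lambda-\mu_*^2=\nu\,(e^{2/\sigma^2}-1)^2>0 .
\]

\subsection{Comparison between R\'enyi accountants}
The one-step bounds of \cite{birrell} and \cite{bok} both equal $\alpha(e^{4/\sigma^2}-e^{2/\sigma^2})p^2+O_{\alpha,\sigma}(p^3)$, by \cite[Proposition 5]{bok}. Taylor expansion of $\E(1+p(e^{\Delta Z-\Delta^2/2}-1))^\alpha$ in $p$ gives
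\[
\rho_*(\alpha)=\frac\alpha2(e^{4/\sigma^2}-1)p^2+O_{\alpha,\sigma}(p^3),\qquad\text{so}\qquad \lim_{p\to0}\frac{\rho_*(\alpha)}{\rho_\iso(\alpha)}=\frac{1+e^{-2/\sigma^2}}2 .
\]
The gain is therefore already in the leading term. The limiting ratio is about $0.57$, $0.80$ and $0.94$ for $\sigma=1,2,4$, and it tends to $1/2$ as $\sigma\to0$.

\section{Discussion}
For DP-SGD with fixed-size batches under replace adjacency, the single pair $(M,N)$ determines the R\'enyi DP at all orders, the integrated privacy profile, and the Gaussian limit. The proof uses that each summand is clipped to a ball. For a batch statistic about which only a sensitivity bound is known, the relaxed problem of Fact~\ref{fact:bok} remains the relevant one.

We have not determined $\delta^*_T$ exactly for finite $T\ge2$. The proof of Proposition~\ref{prop:counter} shows that an adversary gains by adapting the triangle to the current likelihood ratio. This suggests a recursion like that of Dong, Durfee and Rogers \cite{ddr} for exponential mechanisms, and it would be useful to know which triangles such a recursion needs.

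\section*{AI use}
This paper was written by an AI system. The proofs have not been independently reviewed, and our entries in Table~\ref{tab:eps} were evaluated from the closed form without software.

\appendix
\section{Deferred details for proofs}

\subsection{Derivative calculations}\label{app:deriv}
For arbitrary points $x,x',y$, let $P=qG_y+pG_x$ and $Q=qG_y+pG_{x'}$, and put
\[
A=\|x-y\|^2,\qquad B=\|x'-y\|^2,\qquad C=\|x-x'\|^2,\qquad t=\langle x-y,x'-y\rangle=\frac{A+B-C}2 .
\]
The log-likelihood ratios $X=\log(\diff G_x/\diff G_y)$ and $Y=\log(\diff G_{x'}/\diff G_y)$ are jointly Gaussian under $G_y$, with mean $(-A/2,-B/2)$ and covariance $\Sigma=\left(\begin{smallmatrix}A&t\\t&B\end{smallmatrix}\right)$. Define
\[
v=\frac{pe^X}{q+pe^X},\qquad w=\frac{pe^Y}{q+pe^Y},\qquad\text{so that}\qquad L=\frac{\diff P}{\diff Q}=\frac{q+pe^X}{q+pe^Y}=\frac{1-w}{1-v}.
\]
In particular, $L-1$ and $v-w$ have the same sign. For regular $f$,
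\[
I_f(P\|Q)=\E_{G_y}[\Psi(X,Y)],\qquad \Psi(X,Y)=(q+pe^Y)f(L).
\]
This depends only on $(A,B,C)$, and we denote it by $F_f(A,B,C)$. Its domain is the convex cone $\calT=\{(A,B,C):\Sigma\succeq0\}$. Every point of $\calT$ comes from a possibly degenerate triangle in the plane, so the dimension $d$ plays no further role. The next formula extends a calculation made in \cite[Appendix A.2]{bok} for powers and isosceles triangles.

\begin{lemma}\label{lem:deriv}
Let $f$ be regular, but not necessarily convex. Along any $C^1$ path in $\calT$,
\begin{equation}\label{eq:deriv}
\dot F_f=\tfrac12\,\E_P\Big[\omega_f(L)\big(\dot A\,v(v-w)+\dot B\,w(w-v)+\dot C\,vw\big)\Big].
\end{equation}
In particular, if $(L-1)\,\omega_f(L)\ge0$ for all $L$, then $F_f$ is nondecreasing along any path with $\dot A\ge0$, $\dot B\le0$ and $\dot C=0$.
\end{lemma}
\begin{proof}
The function $\Psi$ and its first two derivatives grow at most exponentially. Along a segment in $\calT$, write the centered part of $(X,Y)$ as $\sqrt{1-s}\,W_0+\sqrt s\,W_1$ with independent, possibly degenerate, Gaussian vectors $W_0,W_1$. Gaussian integration by parts gives
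\[
\dot F_f=\E_{G_y}\Big[\tfrac12\dot A\,(\Psi_{XX}-\Psi_X)+\tfrac12\dot B\,(\Psi_{YY}-\Psi_Y)+\dot t\,\Psi_{XY}\Big].
\]
The three expectations are continuous on $\calT$, including its boundary, so the same formula holds along $C^1$ paths. Direct differentiation shows that
\[
\big(\Psi_{XX}-\Psi_X,\ \Psi_{YY}-\Psi_Y,\ \Psi_{XY}\big)=(q+pe^X)\,\omega_f(L)\,\big(v^2,\ w^2,\ -vw\big).
\]
Since $\diff P=(q+pe^X)\,\diff G_y$ and $2\dot t=\dot A+\dot B-\dot C$, this is \eqref{eq:deriv}. In the situation of the last claim, the integrand is $\omega_f(L)(v-w)(\dot Av-\dot Bw)\ge0$.
\end{proof}

For $f_\KL$, the derivative reduces to one-dimensional integrals. Let $\psi(z)=1/(1+e^{-z})$ and $\zeta=\log(p/q)$, so that $v=\psi(\zeta+X)$, $w=\psi(\zeta+Y)$ and $\psi'=\psi(1-\psi)$. With $Z\sim N$, define
\[
m(s)=\E\,\psi\big(\zeta+s/2+\sqrt s\,Z\big),\qquad k(r)=\E\,\psi\big(\zeta+r-B/2+\sqrt B\,Z\big).
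\]
The function $k$ depends on $B$, and $k'$ denotes its derivative in $r$. Under $G_x$ we have $X\sim\calN(A/2,A)$ and $Y\sim\calN(t-B/2,B)$, while under $G_{x'}$ we have $Y\sim\calN(B/2,B)$. Moreover,
\[
v\,\diff P=p\,\diff G_x,\qquad w(1-v)\,\diff P=qw\,\diff G_y=p(1-w)\,\diff G_{x'} .
\]
Hence $\E_P[v(v-w)]=p\,(m(A)-k(t))$. Writing $w(w-v)=w^2(1-v)-vw(1-w)$, we also get
\[
\E_P[w(w-v)]=p\,\E_{G_{x'}}[w(1-w)]-p\,\E_{G_x}[w(1-w)]=p\,(k'(B)-k'(t)).
\]
Therefore, along a path with $\dot C=0$,
\begin{equation}\label{eq:kl}
\dot F_{f_\KL}=\frac p2\Big(\dot A\,\big(m(A)-k(t)\big)+\dot B\,\big(k'(B)-k'(t)\big)\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the following inequality, which is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For all $\zeta\in\reals$ and $0\le t<B\le A$,
\[
\frac{m(A)-k(t)}{1-t/A}\ \ge\ \frac{k'(B)-k'(t)}{1-t/B}.
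\]
\end{lemma}

Fix an admissible $f$, and write $\omega=\omega_f$ and $F=F_f$. Let $(A,B,C)$ come from a feasible pair, so that $A,B,C\le\Delta^2$. For part (a), we move this point within $\calT$, without decreasing $F$, to $(\Delta^2,0,\Delta^2)$, where $F=I_f(M\|N)$.

\paragraph*{Reduction to $A\ge B$.}
This step extends \cite[Lemma 4]{bok}, by a different argument. Let $g(L)=f(L)-Lf(1/L)$. Then $g$ is regular and $F_g(A,B,C)=F(A,B,C)-F(B,A,C)$. Also $\omega_g(L)=\omega(L)-\omega(1/L)/L$, which is nonnegative for $L\ge1$ and nonpositive for $L\le1$, by admissibility. If $A<B$, apply Lemma~\ref{lem:deriv} along the segment from $(A,B,C)$ to $(B,A,C)$. This gives
\[
F_g(A,B,C)\le F_g(B,A,C)=-F_g(A,B,C),
\]
so $F(A,B,C)\le F(B,A,C)$. Exchanging $x$ and $x'$ preserves feasibility, so we may assume $A\ge B$.

\paragraph*{Reduction to a right angle at $x'$.}
We next reach a point with $A=B+C\le\Delta^2$. There are three cases.

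\emph{Case 1: $t\ge B$.} Then $C\le A-B$. Increase $C$ to $A-B$, keeping $A$ and $B$ fixed. Both endpoints lie in $\calT$, and $\dot F=\frac12\E_P[\omega(L)vw]\ge0$. This completes the reduction in this case.

\emph{Case 2: $t<0$.} Move along the segment to $(A+|t|,B+|t|,C)$. Here $\dot F$ is a positive multiple of $\E_P[\omega(L)(v-w)^2]\ge0$. The new triangle has $0=t<B\le A$. It has a right angle at $y$, so its circumdiameter is $\sqrt C\le\Delta$.

\emph{Case 3: $0\le t<B$.} The triangle is nondegenerate because $t^2<AB$. The inner products of the edges at $y,x',x$ are $t,B-t,A-t$, so no angle is obtuse. Its circumcenter is therefore a convex combination $o=\sum_i\lambda_ix_i$ of the vertices $x_i\in\{x,x',y\}$. The squared circumradius is
\[
\sum_i\lambda_i\|x_i-o\|^2=\sum_i\lambda_i\|x_i\|^2-\|o\|^2\le\Delta^2/4 .
\]
This is the only place where we use more than the pairwise distance constraints.

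In Cases 2 and 3, we now have $0\le t<B\le A$ and a circumdiameter $D\le\Delta$. Let $\vartheta\in(0,\pi/2]$ be the angle at $y$, and $\beta_0<\pi/2$ the angle at $x'$. Slide $y$ along the circumcircle. By the law of sines, this is the path
\[
A=D^2\sin^2\beta,\qquad B=D^2\sin^2(\beta+\vartheta),\qquad C=D^2\sin^2\vartheta,\qquad \beta_0\le\beta\le\pi/2 .
\]
For $\beta<\pi/2$, the angle $\pi-\beta-\vartheta$ at $x$ stays in $(0,\beta]$. So $0\le t<B\le A$ continues to hold, and $\dot A>0$. Differentiating $C=A+B-2t$, with $t=\sqrt{AB}\cos\vartheta$, gives
\[
\dot A\,(1-t/A)=-\dot B\,(1-t/B).
\]
Thus $\dot B<0$, and \eqref{eq:kl} together with Lemma~\ref{lem:key} shows that $\dot F_{f_\KL}\ge0$.

Now write $f=\omega(1)f_\KL+\tilde f$. Then $\omega_{\tilde f}=\omega-\omega(1)$ satisfies $(L-1)\,\omega_{\tilde f}(L)\ge0$, so $\dot F_{\tilde f}\ge0$ by Lemma~\ref{lem:deriv}. Since $\omega(1)\ge0$, we conclude that $\dot F\ge0$. At $\beta=\pi/2$ we have $A=B+C=D^2\le\Delta^2$, as required.

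\paragraph*{Collapsing the right triangle.}
Keep $A=B+C$ fixed and decrease $B$ to $0$, with $\dot B=-1$ and $\dot C=1$. On this path $t=B$. Hence $X-Y$ is independent of $Y$ under $G_y$, with law $\calN(-C/2,C)$. As $\diff Q/\diff G_y$ is a function of $Y$, the same is true under $Q$. So under $Q$, the variable $\Xi=e^{X-Y}$ has mean one and is independent of $w$. We also have $L=1+w(\Xi-1)$ and $Lv=w\Xi$. By \eqref{eq:deriv},
\begin{align*}
2\dot F&=\E_P\big[\omega(L)\,w(2v-w)\big]=\E_Q\big[\omega(L)\,w^2(2\Xi-L)\big]\\
&=\E_Q\big[\omega(L)\,w^2\big]+\E_Q\big[w^2(2-w)\,\big(\omega(L)-\omega(1)\big)(\Xi-1)\big].
\end{align*}
The last step uses $2\Xi-L=1+(2-w)(\Xi-1)$ and $\E_Q[w^2(2-w)(\Xi-1)]=0$. Both terms are nonnegative, because $L-1$ and $\Xi-1$ have the same sign.

We have reached $(A,0,A)$ with $A\le\Delta^2$. Finally, increase $A$ and $C$ together to $\Delta^2$. Along this segment $\dot F=\frac12\E_P[\omega(L)v^2]\ge0$. This proves part (a).

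\paragraph*{Composition.}
Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\diff M/\diff N$ under $N$. Put $W_j=\Lambda_1\cdots\Lambda_j$, with $W_0=1$, and $V_j(z)=\E f(zW_j)$. We state the induction with an error term, which is needed in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:composition}
Let $f$ be convex and regular, and let $\mathcal E\ge0$. Suppose that for all $0\le j<T$ and $z>0$, the function $g(L)=V_j(zL)$ satisfies $I_g(P\|Q)\le I_g(M\|N)+\mathcal E$ for every feasible pair. Then
\[
I_f(\calA_T(S)\|\calA_T(S'))\le I_f(M^{\otimes T}\|N^{\otimes T})+T\mathcal E
\]
for every loss and all adjacent $S,S'$.
\end{lemma}
\begin{proof}
Let $L_j$ be the likelihood ratio of $(\theta_1,\dots,\theta_j)$ under $S$ against $S'$, with $L_0=1$. Condition on these iterates, and let $K,K'$ be the conditional laws of $\theta_{j+1}$. Then $L_{j+1}=L_j\,\diff K/\diff K'$. For the convex function $g(L)=V_{T-j-1}(L_jL)$, Lemma~\ref{lem:coupling} and the hypothesis give
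\[
\E_{S'}\big[V_{T-j-1}(L_{j+1})\,\big|\,\theta_1,\dots,\theta_j\big]=I_g(K\|K')\le I_g(M\|N)+\mathcal E=V_{T-j}(L_j)+\mathcal E .
\]
We may take expectations, since each $V_j$ is bounded below by an affine function. Chaining over $j$ gives $\E_{S'}f(L_T)\le V_T(1)+T\mathcal E$, which is the claim.
\end{proof}

The variable $W_j$ is at least $q^j$ and has finite moments of all orders. So $g(L)=V_j(zL)$ is regular, and
\[
\omega_g(L)=\E\big[zW_j\,\omega_f(zW_jL)\big].
\]
If $f$ is admissible, then so is $g$. By part (a), Lemma~\ref{lem:composition} applies with $\mathcal E=0$, which proves part (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
We have $m(B)=k(B)$, and $m(s)\to1$ as $s\to\infty$. Gaussian integration by parts gives
\begin{equation}\label{eq:mprime}
m'(s)=\tfrac12\,\E\big[(\psi'+\psi'')(\zeta+s/2+\sqrt s\,Z)\big]=\E\big[\big(\psi(1-\psi)^2\big)(\zeta+s/2+\sqrt s\,Z)\big]>0 .
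\end{equation}
Put $h=B-t>0$ and $\kappa=(k'(B)-k'(t))/h$. We must show that
\begin{equation}\label{eq:goal}
m(A)-k(t)\ge\kappa B\,(1-t/A).
\end{equation}
Since $m(A)\ge m(B)=k(B)\ge k(t)$, this is clear if $\kappa\le0$. Assume from now on that $\kappa>0$. We prove three facts below:
\begin{enumerate}
\item[(i)] $s\mapsto s^2m'(s)$ is log-concave on $(0,\infty)$;
\item[(ii)] $\kappa B\le1-m(B)$;
\item[(iii)] $\kappa\le m'(B)$.
\end{enumerate}

\paragraph*{The three facts imply \eqref{eq:goal}.}
For $s\ge B$, let $\chi(s)=m(s)-m(B)-\kappa B(1-B/s)$. Then $s^2\chi'(s)=s^2m'(s)-\kappa B^2$. By (i) and (iii), the set of $s\ge B$ with $\chi'(s)\ge0$ is an interval containing $B$. So $\chi$ is first nondecreasing and then, possibly, decreasing. As $\chi(B)=0$, and $\lim_{s\to\infty}\chi(s)\ge0$ by (ii), we get $\chi\ge0$. In particular,
\[
m(A)-m(B)\ge\kappa B(1-B/A)\ge\kappa t(1-B/A).
\]
Next, $k(r)-k'(r)=\E\,\psi^2(\zeta+r-B/2+\sqrt BZ)$ is increasing in $r$, so
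\[
m(B)-k(t)\ge k'(B)-k'(t)=\kappa(B-t).
\]
Adding the last two displays gives \eqref{eq:goal}.

\paragraph*{Proof of (i).}
By \eqref{eq:mprime},
\[
s^2m'(s)=\frac1{\sqrt{2\pi}}\int_\reals s^{3/2}\,\big(\psi(1-\psi)^2\big)(\zeta+z)\,\exp\Big(-\frac{(z-s/2)^2}{2s}\Big)\,\diff z .
\]
The functions $\psi$, $1-\psi$ and $s^{3/2}$ are log-concave, and $(z-s/2)^2/s$ is jointly convex for $s>0$. The integrand is thus jointly log-concave in $(s,z)$. Marginals of log-concave functions are log-concave \cite{prekopa}, which proves (i).

\paragraph*{Proof of (ii).}
We first check that for all $\xi\in\reals$ and $u>0$,
\begin{equation}\label{eq:gauss}
\phi(\xi)-\phi(\xi-u)\le u\,\Phi(-\xi).
\end{equation}
If $\xi\le0$, this holds because $|\phi'|\le\phi(1)<1/2\le\Phi(-\xi)$. If $\xi\ge u$, the left side is nonpositive. If $0<\xi<u$, then
\[
\phi(\xi)-u\,\Phi(-\xi)=\E[(Z-u)\mathbf 1\{Z>\xi\}]\le\E[Z\,\mathbf 1\{Z>u\}]=\phi(u)\le\phi(u-\xi).
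\]
Now let $U$ have distribution function $\psi$, so that $k(r)=\E\,\Phi\big((\zeta+r-B/2-U)/\sqrt B\big)$. With $\xi=(\zeta+B/2-U)/\sqrt B$, inequality \eqref{eq:gauss} gives
\[
\kappa h=\frac1{\sqrt B}\,\E\big[\phi(\xi)-\phi(\xi-h/\sqrt B)\big]\le\frac hB\,\E\,\Phi(-\xi)=\frac hB\,(1-m(B)),
\]
which is (ii).

\paragraph*{Proof of (iii).}
Let $a=m'(B)/k'(B)$. We first show that $a\ge1/4$. The function $g(z)=\E\,\psi'(z+\sqrt BZ)$ is even and log-concave, being a convolution of two such densities, and $k'(r)=g(\zeta+r-B/2)$. So $\kappa>0$ forces $|\zeta+B/2|<|\zeta+t-B/2|$. Squaring gives $h(2\zeta+t)<0$, and hence $\zeta<0$. Also,
\[
e^{z^2/(2B)}g(z)=\frac1{\sqrt{2\pi B}}\int_\reals\psi'(u)\,e^{-u^2/(2B)}\cosh(uz/B)\,\diff u
\]
is nondecreasing for $z\ge0$, so $(g'/g)(B/2)\ge-1/2$. Since $g'/g$ is nonincreasing and $\zeta<0$, we obtain from \eqref{eq:mprime} that
\[
a=\tfrac12\big(1+(g'/g)(\zeta+B/2)\big)\ge\tfrac14 .
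\]

Let $\widetilde\E$ denote expectation over $z$ under the law $\calN(\zeta+B/2,B)$ reweighted by the density $\psi'(z)/k'(B)$. By \eqref{eq:mprime}, $\widetilde\E[1-\psi(z)]=a$, so $a<1$. The logistic function satisfies
\[
\frac{\psi'(z-h)}{\psi'(z)}=\big((1-\psi(z))\,e^{h/2}+\psi(z)\,e^{-h/2}\big)^{-2}.
\]
Taking $\widetilde\E$, and applying Jensen's inequality and then Hoeffding's lemma, we get
\[
\frac{k'(t)}{k'(B)}\ge\big(ae^{h/2}+(1-a)e^{-h/2}\big)^{-2}\ge\exp\big(-(2a-1)h-h^2/4\big).
\]
We claim that the right side is at least $1-ah$. This gives $\kappa h\le ah\,k'(B)=h\,m'(B)$, which is (iii).

To prove the claim, put $u=ah$. We may assume $u<1$, and must show that $2u-h+h^2/4\le-\log(1-u)$. Since $1/4\le a<1$, we have $h\in[u,4u]$. For fixed $u$ the left side is convex in $h$, so it suffices to check the two endpoints, where it equals $u+u^2/4$ and $4u^2-2u$. The first is at most $u+u^2/2\le-\log(1-u)$. The second is at most $u\le-\log(1-u)$ when $u\le3/4$. For $u\ge3/4$, the difference $-\log(1-u)-(4u^2-2u)$ has derivative $(2u-1)(4u-3)/(1-u)\ge0$, so it stays nonnegative. \qed

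\subsection{Proof of Proposition~\ref{prop:profile}}\label{app:profile}
\begin{enumerate}
\item[(a)] The lower bound is Lemma~\ref{lem:lower}. For the upper bound, write $H_\gamma=H_\gamma(\calA_T(S)\|\calA_T(S'))$, which is nonnegative and convex in $\gamma$. The average of $e^s$ over $s\in[\eps-\tau(h),\eps-\tau(h)+h]$ is $e^\eps$. By Jensen's inequality and Corollary~\ref{cor:integrated},
\[
H_{e^\eps}\le\frac1h\int_{\eps-\tau(h)}^{\eps-\tau(h)+h}H_{e^s}\,\diff s\le\frac1h\int_{\eps-\tau(h)}^\infty\delta^\circ_T(s)\,\diff s .
\]

\item[(b)] Let $\gamma=e^\eps$, and let $W=W_T$ be as in Appendix~\ref{app:main}. For $c>0$, put
\[
f_c(L)=\int_c^\infty(L-u)_+\frac{\diff u}u=\big(L\log(L/c)-L+c\big)\mathbf 1\{L>c\}.
\]
Then $\bar\delta_T(\eps)=\inf_{h>0}\E f_{c(h)}(W)/h$, where $c(h)=\gamma h/(e^h-1)$. As $h\to0$ the ratio tends to $\infty$, since $W$ is unbounded. As $h\to\infty$ we have $\E f_{c(h)}(W)=h-\log h+O(1)$, so the ratio tends to $1$ from below. The infimum is therefore attained at some $h\in(0,\infty)$.

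Fix this $h$, and put $c=c(h)$ and $L_0=ce^h$. Then $L_0-c=\gamma h$, $f_c(L_0)=h(L_0-\gamma)>0$, and $h\tau'(h)=L_0/\gamma-1$. The first-order condition in $h$ reads $\E f_c(W)=h\tau'(h)\,\E(W-c)_+$. With $a=\E(W-c)_+/(L_0-c)$, we obtain
\begin{equation}\label{eq:moments}
\E(W-c)_+=a\,(L_0-c),\qquad \E f_c(W)=a\,f_c(L_0),\qquad \bar\delta_T(\eps)=a\,(L_0-\gamma).
\end{equation}

Choose real $\lambda_1,\lambda_2$ so that $r(L)=L^\alpha-\lambda_1f_c(L)-\lambda_2(L-c)_+$ satisfies $r(L_0)=r'(L_0)=0$. This linear system has determinant $c(1+h-e^h)\ne0$. The function $r$ is positive on $(0,c]$ and for large $L$, and it is analytic on $(c,\infty)$. So its number of zeros, counted with multiplicity, is even. On $(c,\infty)$, the function $Lr''(L)=\alpha(\alpha-1)L^{\alpha-1}-\lambda_1$ has at most one zero, which is simple. By Rolle's theorem, $r$ has at most three zeros with multiplicity. Hence $r>0$ except at $L_0$, and $\E r(W)>0$.

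By \eqref{eq:moments}, this says that $aL_0^\alpha<\E W^\alpha=e^{(\alpha-1)T\rho_*(\alpha)}$. Therefore
\[
\bar\delta_T(\eps)<e^{(\alpha-1)T\rho_*(\alpha)}\,\max_{L>0}\frac{L-\gamma}{L^\alpha}=\delta_\alpha(\eps).
\]

\item[(c)] We have $\tau(h)\le h$ and $\tau(h)=\frac h2+\log\frac{\sinh(h/2)}{h/2}\le\frac h2+\frac{h^2}{24}$. For $h\le2/\beta$, the hypothesis gives $\bar\delta_T(\eps)\le Ke^{\beta\tau(h)}/(\beta h)$. Use the first bound on $\tau$ with $h=1/\beta$, and the second with $h=2/\beta$. \qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
We use only the first coordinate, so take $d=1$. Let $S=(1,3,\dots,3)$ and $S'=(2,3,\dots,3)$, with
\[
\ell(\theta,1)=R\theta,\qquad\ell(\theta,2)=-R\theta,\qquad\ell(\theta,3)=-R\,|\theta-\theta^*|,
\]
where $\theta^*<\theta_0$. The kink is visited with probability zero. The first iteration gives a pair equivalent to $(M,N)$. Its likelihood ratio $L_1$ does not depend on $\theta^*$ and tends to $\infty$ as $\theta_1\to-\infty$. Let $\gamma=e^\eps$, and choose $\theta^*$ so that $\gamma/L_1<q$ whenever $\theta_1<\theta^*$.

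The second iteration gives a pair $(K,K')$ equivalent to $(M,N)$ if $\theta_1>\theta^*$, and to $(N,M)$ if $\theta_1<\theta^*$. We have
\[
H_\gamma(\calA_2(S)\|\calA_2(S'))=\E_{S'}\big[L_1H_{\gamma/L_1}(K\|K')\big],\qquad \delta^\circ_2(\eps)=\E_{S'}\big[L_1H_{\gamma/L_1}(M\|N)\big].
\]
For $0<u<q$, we have $H_u(M\|N)=1-u$, since $\diff M/\diff N\ge q$. In contrast, $H_u(N\|M)>1-u$, since $\diff N/\diff M<u$ with positive probability. So the first integrand is strictly larger on $\{\theta_1<\theta^*\}$, which has positive probability, and the two agree elsewhere. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
The lower bound in \eqref{eq:rate} is Lemma~\ref{lem:lower}. For the upper bound, put $\gamma=e^\eps$ and $h=pT^{1/3}$. We may assume $h\le1/2$, since $\delta^*_T\le1$. Let $U$ have a fixed smooth even density supported in $[-1,1]$, and set $f(L)=\E\big(L-\gamma(1+hU)\big)_+$. Then $f$ is smooth, convex and regular, and
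\[
(L-\gamma)_+\le f(L)\le(L-\gamma)_++\gamma h,\qquad c_f:=\sup_L|L^3f'''(L)|=O(\gamma/h^2).
\]
Each function $g(L)=\E f(zW_jL)$ in Lemma~\ref{lem:composition} is convex and also satisfies $|L^3g'''(L)|\le c_f$. By Taylor's theorem,
\[
\Big|g(L)-g(1)-g'(1)(L-1)-\tfrac12g''(1)(L-1)^2\Big|\le\frac{c_f}6\Big(\frac{|L-1|}{\min\{1,L\}}\Big)^3 .
\]
For a feasible pair, in the notation of Appendix~\ref{app:deriv}, we have $|L-1|/\min\{1,L\}\le(p/q)\,|e^X-e^Y|$. As $A,B\le\Delta^2$ and $q\ge1/2$, the right side of the Taylor bound has $Q$-expectation $O_\sigma(c_fp^3)$, uniformly over feasible pairs. Since $\E_QL=1$,
\[
I_g(P\|Q)=g(1)+\tfrac12g''(1)\,\E_Q(L-1)^2+O_\sigma(c_fp^3).
\]
The same expansion holds for $(M,N)$, which is equivalent to a feasible pair. By Theorem~\ref{thm:main}(a), the pair $(M,N)$ maximizes $\E_Q(L-1)^2$, and $g''(1)\ge0$. Hence Lemma~\ref{lem:composition} applies with $\mathcal E=O_\sigma(\gamma p^3/h^2)$, and
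\[
\delta^*_T(\eps)\le\delta^\circ_T(\eps)+\gamma h+O_\sigma(\gamma Tp^3/h^2)=\delta^\circ_T(\eps)+O_\sigma(\gamma h).
\]
This proves \eqref{eq:rate}.

If $p\to0$ and $Tp^2\to\nu$, then $h^3=Tp^3\to0$, so it remains to find the limit of $\delta^\circ_T(\eps)$. Let $\beta_T(u)$ be the smallest type II error of a level-$u$ test of $N^{\otimes T}$ against $M^{\otimes T}$. The central limit theorem of \cite[Theorem 5]{bdls} states that in this regime, $\beta_T(u)\to\Phi(\Phi^{-1}(1-u)-\mu_*)$ uniformly in $u\in[0,1]$, with $\mu_*^2=\nu(e^{\Delta^2}-1)$. Since $\delta^\circ_T(\eps)=\sup_u\{1-\beta_T(u)-\gamma u\}$, it converges to $H_\gamma(\calN(\mu_*,1)\|\calN(0,1))$, which is the stated expression. \qed

\end{document}
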